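# Global Superlinear Convergence with Proximal Steps: A Trichotomy for Convex Programs over Orthants, Second-Order Cones and Semidefinite Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the duality gap of a convex program over a cone can be reduced when only convexity and a strictly feasible primal-dual starting pair are assumed. The unit of work is an exact variable-metric proximal step that ignores the cone. For a quadratic objective, such a step is a primal-dual Newton system.

Suppose the gap is to be reduced by a factor $\epsilon$ from a well-centered pair. On the orthant, $\mathrm{poly}(n)\log\log(1/\epsilon)$ steps suffice. On products of second-order cones, $\mathrm{poly}(n)\sqrt{\log(1/\epsilon)}\,\log\log(1/\epsilon)$ steps suffice, and deterministic methods need $\Omega(\sqrt{\log(1/\epsilon)})$. With a semidefinite block of order at least three, no deterministic method of this kind converges superlinearly for all convex objectives.

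The upper bounds count steps only, and the lower bounds use nonsmooth Lipschitz objectives. For the orthant we also give a variant whose steps and additional arithmetic are both quasi-polynomial.

## 1 Introduction

Superlinear convergence of interior point methods on degenerate problems has been studied for more than thirty years. For linearly constrained convex programs, Monteiro and Wright [13] obtained it without uniqueness of the solution. They assumed strict complementarity and a bound on the linearization error of the gradient. Ralph and Wright [19] treated monotone variational inequalities under strict complementarity and a constant rank condition. For linear complementarity problems, a large class of methods needs strict complementarity [14], although modified methods do not [11]. Related results for nonlinear problems use error bounds [4, 9]. For conic programs with a linear objective, see [10, 17] and the recent algebraic approach of [12].

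These results are local: the fast phase begins at a threshold that depends on the instance. Bounds independent of the data are now known for linear programming; see [21] and the algorithm of OpenAI discussed there. In this paper we ask what is possible, globally and without regularity assumptions, for

$$\min_x\ f(x),\qquad Ax=b,\qquad x\in K. \tag{1}$$

Here $f$ is an arbitrary convex function, and $K\subset\mathbb R^n$ is a product of half-lines, second-order cones and cones of real positive semidefinite matrices.

If $f$ is known only through its values and derivatives, superlinear convergence is impossible on this class [15]. To isolate the difficulty caused by the constraint $x\in K$, we allow a method to solve subproblems from which that constraint is absent. A *step* solves

$$\min_x\ f(x)+\tfrac12\langle x,Mx\rangle-\langle v,x\rangle,\qquad Ax=b, \tag{2}$$

for a symmetric positive definite $M$ and a vector $v$ of our choice. When $f$ is quadratic and $K$ is the orthant, the choice $M=X^{-1}S$, $v=s$ gives the full primal-dual affine scaling step of [13]. For general $f$, the same choice gives that step with the dual feasibility equation kept exact.

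Let $L$ be, essentially, the number of bits by which the gap is to be reduced; see (4). We prove the following bounds on the number of steps of deterministic methods. All implied constants are absolute.

| Cone $K$ | Sufficient | Necessary |
|---|---|---|
| orthant | $O(n^3\log(2n)\log L)$ | |
| second-order cones, possibly with half-lines | $O(n^3(\sqrt L+\log 2n)\log L)$ | $\Omega(\sqrt L)$ |
| some semidefinite block of order $\ge3$ | $O(nL)$ | $\Omega(L)$ |

Thus superlinear convergence for all convex objectives is possible exactly when $K$ has no semidefinite block of order three or more. The first row concerns the problem of [13], and it needs no smoothness, strict complementarity or error bound. The orthant could be handled by trying its $2^n$ faces, so the point of that row is the polynomial dependence on $n$. To our knowledge, the first two upper bounds and both lower bounds are new.

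Several ingredients come from earlier work.

- The last upper bound is an application of the center-of-gravity method, and the lower bounds use a resisting oracle; see [15] for both techniques.
- The scalings are those of Nesterov and Todd [16].
- Lemma 5.1 is a rescaling argument in the manner of Chubanov [2].
- Lemma 5.2 is the tropical centerpoint theorem [7], proved through the tropical median [3]. Its use resembles the balanced queries of Chen, Li and Yannakakis [1].
- The recursion in Section 6 adapts the mass reweighting of [18].

Section 2 states the assumptions and Section 3 introduces a convex localization set. Section 4 treats the case in which certain components of the target are known up to a factor $O(n)$. Section 5 removes this restriction and proves the upper bounds. Section 6 gives the variant with bounded arithmetic, and Section 7 proves the lower bounds.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is its closed unit ball, $\mathbf 1$ is a vector of ones, and logarithms have base two. We write $x\preceq x'$ if $x'-x\in K$. For pairs $p=(x,s)$ and $p'=(x',s')$, we put

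$$g(p)=\langle x,s\rangle,\qquad [p,p']=\langle x,s'\rangle+\langle s,x'\rangle .$$

## 2 Assumptions

Let $F$ equal $f$ on $\{x\mid Ax=b\}$ and $+\infty$ elsewhere, and let $F^*$ be the optimal value of (1). A pair $p=(x,s)$ is *strictly feasible* if $s\in\partial F(x)$ and $x,s\in\operatorname{int}K$. Since $K$ is self-dual, such a pair satisfies $F(x)-F^*\le g(p)$.

**Assumption 1** *The function $F$ is closed, proper and convex.*

**Assumption 2** *A strictly feasible pair $p^0=(x^0,s^0)$ is given.*

By Assumption 1, a step returns the unique pair satisfying

$$s\in\partial F(x),\qquad s+Mx=v. \tag{3}$$

This pair need not lie in $K\times K$.

We write second-order cones in the rotated form

$$\{(y,w,z)\mid 2yz\ge\|w\|^2,\ y\ge0,\ z\ge0\},$$

where $w$ has at least one component. The identity of this block is $(1,0,1)$, the determinant is $yz-\|w\|^2/2$, and the inverse is $(z,-w,y)$ divided by the determinant. Semidefinite blocks carry the trace inner product. Those of order one are counted as half-lines, and those of order two as second-order cones.

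Let $e$ be the identity of $K$, let $\mathbf e=(e,e)$, and let $\nu=\langle e,e\rangle\le n$. We use the following standard facts [5].

**(K1)** On $\operatorname{int}K$, the map $x\mapsto x^{-1}=\nabla\log\det x$ is an involution that reverses $\preceq$ and is convex with respect to $\preceq$. Also $\langle x,x^{-1}\rangle=\nu$.

**(K2)** We have $-\|h\|e\preceq h\preceq\|h\|e$ for all $h$, and $\|x\|\le\langle e,x\rangle$ for $x\in K$.

**(K3)** The blockwise linear automorphisms $G$ of $K$ act transitively on $\operatorname{int}K$ and satisfy $(Gx)^{-1}=G^{-T}x^{-1}$.

A *scaling* is a change of variables $(x,s)\mapsto(Gx,G^{-T}s)$ with such a $G$. It preserves $g$, $[\cdot,\cdot]$, strict feasibility and the form of (3).

Fix $\epsilon\in(0,1)$. Let $\mu_0=g(p^0)/\nu$, and let $\gamma\in(0,1]$ be the largest number with $s^0\succeq\gamma\mu_0(x^0)^{-1}$. Thus $\gamma=1$ on the central path. Define

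$$L=\log\frac{4\nu}{\gamma\epsilon}>2. \tag{4}$$

In Sections 3–6 we divide $F$ by $\epsilon\mu_0/2$ and scale so that $x^0=e$. Then $g(p^0)=2\nu/\epsilon$, and the goal is a strictly feasible pair with $g\le2\nu$. Every algorithm below *stops* as soon as a step returns such a pair.

## 3 Technical results

Define

$$\Gamma=\{(x,x^{-1})\mid x\in\operatorname{int}K\},\qquad \hat\Gamma=\{(x,s)\mid x\in\operatorname{int}K,\ s\succeq x^{-1}\}.$$

Both sets are invariant under scalings. By (K1) and (K2), $\hat\Gamma$ is closed and convex, and $g\ge\nu$ on it.

At any stage of an algorithm, the *localization set* $P$ consists of the $p\in\hat\Gamma$ that satisfy

$$[p',p]\le g(p')+\nu \tag{5}$$

for $p'=p^0$ and for every pair $p'$ returned so far. These inequalities are linear in $p$.

**Lemma 3.1** *Under Assumptions 1 and 2, there is a pair $p^*=(x^*,s^*)\in\Gamma$ with $s^*\in\partial F(x^*)$. The set $P$ is compact and convex, contains $p^*$, and satisfies $[\mathbf e,p]\le2^L$ for all $p\in P$. Moreover, $2^{-L}e\preceq x^*,s^*\preceq2^Le$.*

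*Proof.* Since $F(x)\ge F(x^0)+\langle s^0,x-x^0\rangle$ and $s^0\in\operatorname{int}K$, the function $F-\log\det$ has compact level sets in $\operatorname{int}K$. Its minimizer $x^*$ satisfies $(x^*)^{-1}\in\partial F(x^*)$. Monotonicity of $\partial F$ gives $\langle x'-x^*,s'-s^*\rangle\ge0$, which is (5) for $p=p^*$.

Since $x^0,s^0\succeq\gamma e$, every $p\in P$ satisfies

$$\gamma[\mathbf e,p]\le[p^0,p]\le4\nu/\epsilon .$$

The remaining claims follow from (K2) and inversion. ∎

**Lemma 3.2** *Let $Q\subset\mathbb R^N$ be a convex body.*

*(i) A closed halfspace containing the centroid of $Q$ contains at least a third of its volume.*

*(ii) Suppose an affine function $\ell$ maps $Q$ onto an interval of length $W>0$. For $E>0$, the set $\{0\le\ell\le E\}$ contains at most a fraction $NE/W$ of the volume of $Q$.*

*Proof.* Part (i) follows from Grünbaum's theorem [8]. For (ii), rescale so that $\|\nabla\ell\|=1$. Join a level section of area $a$ to a maximizer and a minimizer of $\ell$. The two resulting cones lie in $Q$ and have total volume $aW/N$. Hence $a\le N\operatorname{vol}(Q)/W$, and integration gives the claim. ∎

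To *clear* a closed convex set $S$ of pairs means to take steps until either the algorithm stops or $P\cap S=\emptyset$.

**Lemma 3.3** *Let $\bar p\in\Gamma$, $R\ge2$ and $\omega_0\ge0$. Suppose that $[\bar p,p]\le R$ and $g(p)\ge\nu+\omega_0$ for all $p\in P\cap S\neq\emptyset$. Put $\omega_1=\max\{\omega_0,1/(4R^2)\}$. Then $S$ can be cleared in $O(n\log(R^2/\omega_1))$ steps.*

*Proof.* Scale so that $\bar p=\mathbf e$. Every $(x,s)\in P\cap S$ has $\|x\|+\|s\|\le R$. Hence $x,s\preceq Re$, and $s\succeq x^{-1}$ then gives $x,s\succeq e/R$. Also $g\le R^2/4$ on $P\cap S$, so $\omega_1\le R^2/4$.

Let $r=\omega_1/(5R)$ and $Q=(P\cap S)+r\mathbb B$. Choose $p=(x,s)\in P\cap S$ within distance $r$ of the centroid of $Q$, and take the step with $M=I$, $v=x+s$. It returns a pair $p'=(x+h,s-h)$. The amount by which $p$ violates the new inequality (5) is

$$\omega=[p',p]-g(p')-\nu=g(p)-\nu+\|h\|^2\ge\omega_0+\|h\|^2 .$$

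Suppose that $\omega<\omega_1$. Then $\omega<1/(4R^2)$ and $\|h\|<1/(2R)$. So $p'$ is strictly feasible and $g(p')\le\nu+\omega+R\|h\|\le2\nu$. The algorithm stops.

Otherwise, every $q$ in the new set $P$ has $[p',p-q]\ge\omega$, and therefore

$$\|p-q\|\ge\frac{\omega}{\|p'\|}\ge\frac{\omega}{R+\sqrt{2\omega}}\ge\frac{\omega_1}{R+\sqrt{2\omega_1}}\ge\frac{\omega_1}{2R}>2r .$$

The old centroid thus lies outside the new $Q$. By Lemma 3.2(i), the volume of $Q$ falls by at least a third. While $Q$ is nonempty, it contains a ball of radius $r$ and lies in a ball of radius $R+r$ in $\mathbb R^{2n}$. The bound follows. ∎

## 4 A local algorithm

In this section $K$ is a product of half-lines and second-order cones. We single out a vector $Y(p)\in\mathbb R^N$ of coordinates of $p$, chosen in one of two ways described below. With $\theta=4(N+1)$, the *box* centered at $u>0$ is

$$S(u)=\{p\mid u/\theta\le Y(p)\le\theta u\}.$$

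Our aim is to clear one box.

For the orthant we take $Y(p)=(x,s)$, so that $N=2n$.

**Lemma 4.1** *If $K$ is the orthant, every box can be cleared in $O(n\log 2n)$ steps.*

*Proof.* Write the center as $(u,u')$ and let $\tau=\max_iu_iu_i'$. Define $\bar p\in\Gamma$ by $\bar x_i=\sqrt{u_i/u_i'}$. On the box,

$$[\bar p,p]\le2n\theta\sqrt\tau,\qquad g(p)\ge\tau/\theta^2 .$$

Apply Lemma 3.3 with $R=\max\{2,2n\theta\sqrt\tau\}$. Take $\omega_0=0$ if $\tau\le2n\theta^2$, and $\omega_0=\tau/(2\theta^2)$ otherwise. In both cases $R^2/\omega_1$ is bounded by a polynomial in $n$. ∎

When second-order cones are present, we divide the coordinates of $p=(x,s)$ into four vectors.

- $Y$ contains $x_i$ for each half-line. For each second-order block it contains the first coordinate of $x$ and the last coordinate of $s$. Thus $N=\nu$.
- $T$ contains the coordinates paired with these in $\langle x,s\rangle$.
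- $U$ and $V$ contain the middle parts of the second-order blocks of $x$ and of $s$, respectively.

Then

$$g(p)=\langle Y,T\rangle+\langle U,V\rangle,\qquad [p,p']=\langle Y,T'\rangle+\langle T,Y'\rangle+\langle U,V'\rangle+\langle V,U'\rangle .$$

The elements of $\Gamma$ with $Y=u$ form a family $\pi(u,a)$. On a half-line, $\pi(u,a)$ is $(u_i,1/u_i)$. On a second-order block $i$, whose two entries of $u$ are $y$ and $\lambda$, it is

$$x=y\,(1,a_i,\tfrac12\|a_i\|^2)+\lambda^{-1}(0,0,1),\qquad s=\lambda\,(\tfrac12\|a_i\|^2,-a_i,1)+y^{-1}(1,0,0).$$

The four vectors in parentheses belong to the cone. Consequently,

$$u/\beta\le u'\le\beta u\quad\Longrightarrow\quad[\pi(u',a),p]\le\beta\,[\pi(u,a),p]\qquad\forall p\in K\times K. \tag{6}$$

There is a scaling that sends $\pi(u,a)$ to $\mathbf e=\pi(\mathbf 1,0)$ and divides $Y$ componentwise by $u$. On a second-order block, its primal part is the composition of the two maps

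$$(x_1,w,x_2)\mapsto(x_1,\ w-x_1a_i,\ x_2-\langle a_i,w\rangle+\tfrac12x_1\|a_i\|^2),$$

$$(x_1,w,x_2)\mapsto(x_1/y,\ w\sqrt{\lambda/y},\ \lambda x_2),$$

in this order. We call it the *scaling at* $\pi(u,a)$.

The whole curved family $\pi(\mathbf 1,\cdot)$ lies in the affine set $\{Y=\mathbf 1,\ U+V=0\}$. A step can nearly impose these equations, and the next lemma measures what it gains by doing so.

**Lemma 4.2** *Let $R>0$, $\beta\ge1$, $0<\eta\le1/(8\beta)$ and $\sigma=\eta/R$. Take the step defined by*

$$Y'+\sigma T'=\mathbf 1,\qquad U'+V'=0. \tag{7}$$

*Put $\hat p=\pi(\mathbf 1,U')$ and $h=T'-T(\hat p)$. Let $p\in K\times K$ satisfy (5) for the returned pair $p'$, together with $[\mathbf e,p]\le R$ and $Y(p)\ge\mathbf 1/\beta$. Then*

$$\tfrac12[\hat p,p]\le3\nu+5\beta\eta R+\langle h,\mathbf 1-\tilde Y\rangle\qquad\text{whenever }\|\tilde Y-Y(p)\|\le\eta .$$

*Proof.* The equations (7) have the form (3), with $M=\sigma^{-1}$ on half-lines and $M=\operatorname{diag}(\sigma^{-1},I,\sigma)$ on second-order blocks.

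The pair $p'$ differs from $\hat p$ by $-\sigma T'$ in $Y$ and by $h$ in $T$. Since $g(\hat p)=\nu$, we have

$$[p',p]=[\hat p,p]-\sigma\langle T',T\rangle+\langle h,Y\rangle,\qquad g(p')=\nu+\langle h,\mathbf 1\rangle-\sigma\|T'\|^2 .$$

Also $\|T\|\le[\mathbf e,p]\le R$. So (5) gives

$$[\hat p,p]\le2\nu+\langle h,\mathbf 1-Y\rangle+\eta\|T'\|-\sigma\|T'\|^2 .$$

The entries of $T(\hat p)$ are positive and sum to $\nu+\|U'\|^2$. Replacing $Y$ by $\tilde Y$ therefore costs at most $\eta(\|T'\|+\nu+\|U'\|^2)$. Using $2\eta\|T'\|-\sigma\|T'\|^2\le\eta^2/\sigma=\eta R$, we obtain

$$[\hat p,p]\le3\nu+\eta R+\eta\|U'\|^2+\langle h,\mathbf 1-\tilde Y\rangle. \tag{8}$$

It remains to bound $\|U'\|^2$. Let $(y,w,z)$ be a second-order block of $x$, and let $U_i'$ and $\hat s_i$ be the corresponding parts of $U'$ and $\hat s$. The cone inequality gives

$$z\ge\tfrac y2\|w/y\|^2,\qquad\langle\hat s_i,(y,w,z)\rangle\ge\tfrac y2\|U_i'-w/y\|^2 .$$

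Hence $y\|U_i'\|^2\le4\big(z+\langle\hat s_i,(y,w,z)\rangle\big)$. Summing over the blocks gives $\|U'\|^2\le4\beta(R+[\hat p,p])$. Substitute this in (8) and use $4\beta\eta\le\frac12$. ∎

Let $|\log u_i|\le L+1$ for all $i$. After the scaling at $\pi(u,0)$, the box $S(u)$ becomes $S=S(\mathbf 1)$.

**Algorithm BOX**

**initially:** set $a=0$, $\kappa=2^{2L+1}$, $\eta=\theta^{-8}2^{-\sqrt L-1}$ and $\rho=\eta/(2\theta)$;

**while** $P\cap S\ne\emptyset$ and $\kappa>2\theta^4$

1. Let $\bar u$ be the centroid of $Q=Y(P\cap S)+\rho\mathbb B$.
2. In the scaling at $\pi(\bar u,a)$, take the step (7) with $R=2\theta\kappa$. Undo this scaling and write $\hat p=\pi(\bar u,a')$.
3. If the new $Q$ has more than $5/6$ of the volume of the old one, set $a\leftarrow a'$ and $\kappa\leftarrow\max\{2\theta^4,2^{-\sqrt L}\kappa\}$.

**end while**

Clear what remains of $S$ by Lemma 3.3, with $\bar p=\pi(\mathbf 1,a)$, $R=2\theta^4$ and $\omega_0=0$.

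**Theorem 4.3** *Under Assumptions 1 and 2, Algorithm BOX clears $S$ in $O(n(\sqrt L+\log2n))$ steps.*

*Proof.* We show that the loop maintains

$$[\pi(\mathbf 1,a),p]\le\kappa\qquad\forall p\in P\cap S. \tag{9}$$

Initially, (9) follows from Lemma 3.1 and (6). It persists when $a$ and $\kappa$ are unchanged, so consider a pass that updates them.

We have $\mathbf 1/(2\theta)\le\bar u\le2\theta\mathbf 1$. By (6), Lemma 4.2 applies with $\beta=2\theta^2$. A perturbation of $Y$ of length $\rho$ has length at most $\eta$ after scaling. The lemma therefore gives an affine function $\ell$ with

$$\ell(\bar u)=E:=3\nu+20\theta^3\eta\kappa$$

such that $\frac12[\hat p,p]\le\ell(\tilde Y)$ for every $p$ in the new set $P\cap S$ and every $\tilde Y\in Y(p)+\rho\mathbb B$.

In particular, $\ell\ge0$ on the new $Q$. So $\ell<0$ on less than a sixth of the old $Q$. By Lemma 3.2(i), $\ell\le E$ on at least a third of it. The slab $\{0\le\ell\le E\}$ therefore contains at least a sixth of the old $Q$, and Lemma 3.2(ii) gives $\ell\le E+6NE\le7NE$ on that body. This bound also holds if $\ell$ is constant.

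Using (6), $N=\nu\le\theta/4$ and $\theta\ge8$, we conclude that

$$[\pi(\mathbf 1,a'),p]\le28N\theta E\le\theta^4+\theta^8\eta\kappa\le\max\{2\theta^4,2^{-\sqrt L}\kappa\}.$$

This proves (9).

There are $O(\sqrt L)$ passes that update $\kappa$. Each other pass multiplies the volume of $Q$ by at most $5/6$. A nonempty $Q$ contains a ball of radius $\rho$ and lies in a ball of radius $2\theta\sqrt N$, so there are $O(N(\sqrt L+\log\theta))$ such passes. The final use of Lemma 3.3 takes $O(n\log\theta)$ steps. ∎

## 5 A globally and superlinearly convergent algorithm

We now search for a box containing $p^*$. Let $Y^*=Y(p^*)$, for either choice of $Y$ in Section 4. By Lemma 3.1, $|\log Y_i^*|\le L$. We append a coordinate with index $0$ and put $Y_0^*=u_0=1$.

**Lemma 5.1** *If $P\cap S(u)=\emptyset$, then one can determine from $P$ an index $i\in\{0,\dots,N\}$ such that*

$$Y_i^*/u_i\le\tfrac14\max_jY_j^*/u_j .$$

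*Proof.* Dividing the coordinates by $u$, we may assume $u=\mathbf 1$. The closed convex cone

$$\{w\in\mathbb R_+^{N+1}\mid\max_jw_j\le\theta\min_jw_j\}$$

is disjoint from the compact convex set $\{1\}\times Y(P)$. Choose $\alpha$ so that $\langle\alpha,\cdot\rangle$ is nonnegative on the first set and negative on the second.

Test $\alpha$ on the vector that equals $1$ where $\alpha_j\ge0$ and $\theta$ elsewhere. This gives $\theta\|\alpha^-\|_1\le\|\alpha^+\|_1$, where $\alpha^+$ and $\alpha^-$ are the positive and negative parts. The largest entry $\alpha_i$ is therefore positive, and

$$\alpha_iY_i^*\le\|\alpha^-\|_1\max_jY_j^*\le\frac{N+1}{\theta}\,\alpha_i\max_jY_j^* .\qquad ∎$$

**Lemma 5.2** *For a finite nonempty set $Z\subset\mathbb R^{N+1}$, there is a vector $t$ with $t_0=0$ such that each index $i$ maximizes $z_j-t_j$ over $j$ for at least $|Z|/(N+1)$ of the points $z\in Z$.*

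*Proof.* The piecewise linear convex function

$$t\mapsto\frac1{|Z|}\sum_{z\in Z}\max_j(z_j-t_j)+\frac1{N+1}\sum_jt_j$$

is bounded below, since a maximum is at least a mean. It therefore has a minimizer. The function is unchanged when a constant is added to all $t_j$, so we may take $t_0=0$. At the minimizer, the derivative in the direction of decreasing $t_i$ is nonnegative. This is the assertion for $i$. ∎

**Algorithm GLOBAL**

**initially:** let $Z$ be the set of integer vectors with $z_0=0$ and $|z_i|\le\lceil L\rceil$;

**repeat**

1. Choose $t$ by Lemma 5.2 and put $u_j=2^{t_j}$.
2. Clear $S(u)$, by Lemma 4.1 or by Algorithm BOX.
3. Find $i$ by Lemma 5.1. Delete from $Z$ every $z$ for which $i$ maximizes $z_j-t_j$.

**end repeat**

**Theorem 5.3** *Suppose that Assumptions 1 and 2 hold, and let $L$ be given by (4). A deterministic method finds a strictly feasible pair with $g(p)\le\epsilon\,g(p^0)$ in*

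*(a) $O(n^3\log(2n)\log L)$ steps, if $K$ is the orthant;*

*(b) $O(n^3(\sqrt L+\log2n)\log L)$ steps, if $K$ is a product of half-lines and second-order cones;*

*(c) $O(nL)$ steps, if semidefinite blocks are also allowed.*

*Proof.* For (c), apply Lemma 3.3 to the whole space, with $\bar p=\mathbf e$, $R=2^L$ and $\omega_0=0$. Since $p^*\in P$, clearing can end only with the algorithm stopping.

For (a) and (b), use Algorithm GLOBAL. Let $z^*$ be $\log Y^*$ rounded to the nearest integer vector. Lemma 5.1 gives $z_i^*-t_i\le\max_j(z_j^*-t_j)-1$, so $z^*$ is never deleted. Each completed round deletes at least a fraction $1/(N+1)$ of $Z$. The algorithm must therefore stop within $O(N^2\log L)$ rounds.

Each index $i$ is a maximizer for some $z\in Z$, which gives $t_i\le z_i$. The index $0$ is a maximizer for some $z'\in Z$, which gives $t_i\ge z_i'$. Hence $|\log u_i|\le L+1$, as Algorithm BOX requires. Lemma 4.1 and Theorem 4.3 now bound the cost of each round. ∎

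In cases (a) and (b), we can run the method successively with $L,2L,4L,\dots$. For fixed $n$, reaching $L'$ bits then takes $o(L')$ steps in total. This gives a single method whose best gap converges R-superlinearly to zero, at a rate that does not depend on $F$.

## 6 A variant with bounded arithmetic

The computations between steps in Algorithm GLOBAL are expensive. For the orthant, we now give an explicit variant that takes more steps but needs no centroids and no enumeration.

Let $z^*=\log x^*$, $H(z)=\|z^*-z\|_\infty$ and $H_0=8+\log n$. For $z\in\mathbb R^n$, put $D=\operatorname{diag}(2^{z_i})$ and define

$$C(v)=D^{-1}x-Ds,\qquad\text{where } s\in\partial F(x),\quad D^{-1}x+Ds=v .$$

One evaluation of $C$ is one step, and $C$ is nonexpansive because $\partial F$ is monotone. The vector $w^*=D^{-1}x^*-Ds^*$ satisfies $w^*=C(\psi^*)$, where $\psi_i^*=\sqrt{(w_i^*)^2+4}$.

**Lemma 6.1** *For any $z$, one can compute $\sigma\in\{\pm1\}^n$ in $O(n^2\log2n)$ steps with the following property. If $H(z)\ge H_0$ and $|z_i^*-z_i|\ge H(z)-2$, then $\sigma_i$ is the sign of $z_i^*-z_i$.*

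*Proof.* We use a damped Peaceman–Rachford iteration. Put

$$\vartheta=(64n)^{-2},\qquad\omega(w)=\sqrt{4+\vartheta\|w\|^2/n},\qquad\psi_i(w)=\sqrt{w_i^2+\omega(w)^2}.$$

The map $\psi$ has Lipschitz constant $\sqrt{1+\vartheta}$. So $w\mapsto C(\psi(w))/(1+\vartheta)$ is a contraction with factor $(1+\vartheta)^{-1/2}$. Let $w$ be its fixed point, and write $\omega=\omega(w)\ge\max\{2,\sqrt{\vartheta/n}\,\|w\|\}$. Starting from $0$, we obtain $\tilde w$ with $\|\tilde w-w\|\le\frac34\omega$ in $O(n^2\log2n)$ iterations. Let $\sigma$ be its sign vector, with ties broken arbitrarily.

Squaring and expanding $\|(1+\vartheta)w-w^*\|\le\|\psi(w)-\psi^*\|$ gives

$$\sum_i\big(\psi_i(w)\psi_i^*-w_iw_i^*\big)\le4n+\vartheta\|w\|\|w^*\|\le\omega\big(2n+\|w^*\|_\infty/64\big).$$

Every term on the left is nonnegative. If $\sigma_iw_i^*<0$, then $w_i\operatorname{sign}(w_i^*)\le\frac34\omega$, and the $i$th term is at least $\frac12\omega|w_i^*|$. With $H=H(z)\ge H_0$, this gives

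$$|w_i^*|\le4n+2^H/32<2^{H-3}.$$

On the other hand, $w_i^*$ has the sign of $z_i^*-z_i$, and $|z_i^*-z_i|\ge H-2$ implies $|w_i^*|\ge2^{H-2}-1\ge2^{H-3}$. ∎

These signs allow a move of length one towards $z^*$. We lengthen the move by a form of the mass reweighting introduced for mean-payoff games in [18]. Soleymani and Farina [20] have obtained a quasi-polynomial bound for general $\ell_\infty$ contractions. We give a proof because we have only signs, and no contraction in $z$.

For a signed index $j=(i,\pm)$, let $h_j(z)=\pm(z_i^*-z_i)$, so that $H=\max_jh_j$. Whether $h_j$ rises or falls between two given points can be seen without knowing $z^*$. Put $J_t(z)=\{j\mid h_j(z)\ge H(z)-t\}$, and note that

$$J_t(z')\subseteq J_{t+2\|z'-z\|_\infty}(z). \tag{10}$$

Each signed index has a mass $m_j>0$, and $m(J)=\sum_{j\in J}m_j$.

**Algorithm MOVE$(z,r,m)$**

1. If $m_{(i,+)}m_{(i,-)}>1$ for all $i$, return $z+r\sigma$, where $\sigma_i=1$ if $m_{(i,+)}\le1$ and $\sigma_i=-1$ otherwise.
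2. If $r\le1$, return $z+r\sigma$, with $\sigma$ from Lemma 6.1.
3. Put $\rho=r/100$ and $z^0=z$. For $k=0,\dots,18$, let $z^{k+1}=\text{MOVE}(z^k,\rho,m^k)$. Here $m_j^k=m_j$ if $h_j(z^k)>h_j(z)$, and $m_j^k=\frac43m_j$ otherwise.
4. Let $z^{20}=\text{MOVE}(z^{19},95\rho,m)$.
5. Let $z^{21}=\text{MOVE}(z^{20},14\rho,m')$. Here $m_j'=\frac23m_j$ if $h_j(z^{20})<h_j(z^{19})$, and $m_j'=2m_j$ otherwise.
6. Return the projection of $z^{21}$ onto $z+[-r,r]^n$.

**Lemma 6.2** *The output $z'$ satisfies $\|z'-z\|_\infty\le r$. If $H(z)\ge H_0+4r$ and $m(J_{8r}(z))\le1$, then $H(z')\le H(z)-r$.*

*Proof.* The first claim is immediate, and it shows that a call can raise $H$ by at most its radius. We prove the second claim by induction on the recursion. In lines 1 and 2, every index of $J_{2r}(z)$ falls by $r$, which suffices.

Otherwise, the condition on $H$ passes to all recursive calls. By (10), the set whose mass each call needs to bound is contained in $J_{8r}(z)$. For the calls in line 3 it is even contained in $I=J_{44\rho}(z)$. In particular, line 4 always lowers $H$ by $95\rho$.

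Suppose that $m(I)\le\frac34$. Then every call in line 3 meets its mass condition. The total decrease of $H$ is at least $(19+95-14)\rho=r$.

Suppose that $m(I)>\frac34$. If $H(z^k)>H(z)+8\rho$ in line 3, then every index of $J_{8\rho}(z^k)$ has risen and so keeps its original mass. That call therefore lowers $H$. It follows that $H(z^{19})\le H(z)+9\rho$.

By (10), $I\subseteq J_{82\rho}(z^{19})$, so every index of $I$ falls in line 4. Hence

$$m'(J_{8r}(z))\le\tfrac23m(I)+2(1-m(I))\le1,$$

and line 5 lowers $H$ by $14\rho$. The total decrease is at least $(-9+95+14)\rho=r$.

Finally, the projection satisfies $h_j(z')\le\max\{h_j(z^{21}),\,h_j(z)-r\}\le H(z)-r$. ∎

**Theorem 6.3** *Suppose that $K$ is the orthant and that Assumptions 1 and 2 hold. A strictly feasible pair with $g(p)\le\epsilon\,g(p^0)$ can be found with $(2\log L)^{O(\log2n)}$ steps and additional real arithmetic operations, counting square roots, logarithms and exponentials as operations.*

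*Proof.* Start with $z=0$ and the bound $\Lambda=L\ge H(z)$. While $\Lambda>H_0+1$, put $r=(\Lambda-H_0)/6$, replace $z$ by $\text{MOVE}(z,r,m)$ with all masses $1/(2n)$, and replace $\Lambda$ by $\Lambda-r$. If $H(z)\ge H_0+4r$, the new bound holds by Lemma 6.2. Otherwise it holds because $H_0+5r=\Lambda-r$. There are $O(\log L)$ rounds.

The recursion has depth $\ell=O(\log L)$. Each of the twenty calls in lines 3 and 5 multiplies every product $m_{(i,+)}m_{(i,-)}$ by at least $\frac43$. A chain of nested calls therefore contains at most $k=O(\log2n)$ of them. So one round makes at most $(\ell+1)(20\ell+1)^k$ calls.

At the end, the entries of $(D^{-1}x^*,Ds^*)$ lie in $[1/(512n),\,512n]$, and $\|w^*\|\le W:=512n^{3/2}$. Iterate $w\leftarrow C(\sqrt{w^2+4})$ from $w=0$, with componentwise operations. The iterates stay in $w^*+W\mathbb B$, where this map contracts with factor $(1+W^{-2})^{-1/2}$. After $O(n^3\log2n)$ steps, every entry of the returned pair differs from that of $p^*$ by at most ten percent. This pair is strictly feasible and has $g\le2n$. ∎

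## 7 Lower bounds

We prove the lower bounds for a stronger oracle. In an *extended step*, a method chooses $M$ and $v$ as in (2), together with an affine subspace $\mathcal V$ that meets $\operatorname{dom}F$. It receives the minimizer of (2) over $\mathcal V$ and the germ of $F$ at that point. Extended steps include ordinary steps and evaluations of all derivatives at a chosen point. After its $k$th extended step, the method names a feasible point $x^k$ of (1). No dual solution is required.

Let $(d,d')=(2,2)$ or $(4,3)$. Let $\mathcal X$ be the affine space of linear functionals $x$ on the polynomials in $\xi$ of degree at most $d$, normalized by $x(1)=1$. We identify $x$ with the Hankel matrix $(x(\xi^{i+l}))_{0\le i,l\le d/2}$ and call $x$ feasible when this matrix is positive semidefinite. Subgradients of functions on $\mathcal X$ are polynomials, determined up to an additive constant.

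Fix a sufficiently small absolute constant $\delta>0$. All $O(\cdot)$ terms in this section have absolute constants. Given a sequence $j_0,j_1,\dots$ in $\{-1,0,1\}$, put $t_0=0$ and $r_0=\lambda_0=\eta_0=1$, and define

$$\Delta_k=\delta\eta_kr_k,\qquad t_{k+1}=t_k+j_k\Delta_k,\qquad r_{k+1}=\delta\Delta_k,$$

$$(\lambda_{k+1},\eta_{k+1})=\begin{cases}(\lambda_k+j_k^2\delta\eta_k,\ \delta^2\eta_k)&\text{if }d=2,\\(1,\,1)&\text{if }d=4.\end{cases}$$

Write

$$\zeta_k=\frac{\xi-t_k}{r_k},\qquad q_k=\lambda_k(\xi-t_k)^d,\qquad\beta_k=\eta_kr_k^d,\qquad|x|_k=\max_{1\le i\le d'}|x(\zeta_k^i)| .$$

The objective associated with the sequence is

$$f=\sup_{k\ge0}\phi_k,\qquad\phi_k(x)=x(q_k)+\beta_k(|x|_k-1). \tag{11}$$

**Lemma 7.1** *The function $f$ is convex and Lipschitz on $\mathcal X$, and it has the following properties.*

*(i) On the open set $\{|x|_k>2\}$, it depends only on $j_0,\dots,j_{k-1}$.*

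*(ii) If $|x|_k\le2$, then every subgradient at $x$ has the form $q_k+\beta_k\sum_{i=1}^{d'}c_i\zeta_k^i$ with $\sum_i|c_i|\le1$.*

*(iii) If $x$ is feasible and $|x|_k>2$, then $f(x)$ exceeds the optimal value by at least $\beta_k$.*

*Proof.* The function $\phi_l$ is the maximum of $x(s)$ over the polynomials $s=q_l+\beta_l(\pm\zeta_l^i-1)$, $1\le i\le d'$. Let $l>k$ and $\tau=(t_l-t_k)/r_k$. Both $|\tau|$ and $|\lambda_l-\lambda_k|$ are at most $2\delta\eta_k$, and $1\le\lambda_l\le2$. We have

$$\frac{q_l-q_k}{\beta_k}=\frac{\lambda_l(\zeta_k-\tau)^d-\lambda_k\zeta_k^d}{\eta_k},\qquad\frac{\beta_l\zeta_l^i}{\beta_k}=\frac{\eta_l}{\eta_k}\Big(\frac{r_l}{r_k}\Big)^{d-i}(\zeta_k-\tau)^i .$$

For $0\le i\le d'$, both expressions are polynomials in $\zeta_k$ of degree at most $d'$ with coefficients $O(\delta)$. Thus, for small $\delta$, each polynomial $s$ occurring in $\phi_l$ satisfies

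$$s=q_k+\beta_k\sum_{i=0}^{d'}c_i\zeta_k^i,\qquad\sum_i|c_i|\le\tfrac14. \tag{12}$$

Taking $k=0$ shows that $f$ is finite and Lipschitz. Equation (12) also gives

$$|\phi_l(x)-x(q_k)|\le\tfrac14\beta_k\max\{1,|x|_k\}\qquad\forall l>k. \tag{13}$$

If $|x|_k>2$, then (13) shows that $\phi_k(x)$ exceeds all later terms. This proves (i).

If $|x|_k\le\frac12$, then (13) gives $\phi_k(x)<\phi_{k+1}(x)$. Moreover, $\zeta_k=\delta\eta_k(j_k+\delta\zeta_{k+1})$, so $|x|_{k+1}<3$ implies $|x|_k\le\frac12$. By induction, $f=\sup_{l\ge k}\phi_l$ on $\{|x|_k<3\}$. On this open set, (12) shows that $f(x)-x(q_k)$ has Lipschitz constant $\beta_k$ for the seminorm $|\cdot|_k$. This proves (ii).

Evaluation at $t_\infty=\lim t_k$ is a feasible functional. Since $|t_\infty-t_k|\le2\delta\eta_kr_k$, the value of $\phi_k$ at this functional is at most

$$2(2\delta\eta_kr_k)^d+\beta_k(2\delta-1)<0 .$$

So the optimal value is at most zero. For feasible $x$ we have $x(q_k)\ge0$, because $q_k$ is a square. This proves (iii). ∎

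The next lemma shows that one extended step cannot reach all three continuations of a sequence.

**Lemma 7.2** *Fix $j_0,\dots,j_{k-1}$ and an extended step. There is a choice of $j_k$ for which the answer does not depend on $j_{k+1},j_{k+2},\dots$.*

*Proof.* For each $j\in\{-1,0,1\}$, take any continuation with $j_k=j$, and let $x_j$ be the resulting minimizer. Suppose that $|x_j|_{k+1}>2$ for some $j$. By Lemma 7.1(i), all continuations of this choice agree near $x_j$. By convexity they all have the minimizer $x_j$, and we are done.

Assume instead that $|x_j|_{k+1}\le2$ for all three choices. By optimality, there are subgradients $s_j$ such that $h(s_j)=\langle v-Mx_j,h\rangle$ for every direction $h$ parallel to $\mathcal V\cap\mathcal X$. Take

$$h=x_{-1}-2x_0+x_1,\qquad s=s_{-1}-2s_0+s_1 .$$

Then

$$h(s)=-\langle Mh,h\rangle\le0. \tag{14}$$

Put $\zeta=(\xi-t_k)/\Delta_k$, so that $\zeta_{k+1}=(\zeta-j)/\delta$. Our assumption gives $x_j(\zeta^i)=j^i+O(\delta)$ for $1\le i\le d'$. Hence

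$$h(1)=0,\qquad h(\zeta^2)=2+O(\delta),\qquad h(\zeta^i)=O(\delta)\quad\text{for odd }i\le d' .$$

By Lemma 7.1(ii),

$$\Delta_k^{-d}s_j=\lambda_{k+1}(\zeta-j)^d+\eta_{k+1}\sum_{i=1}^{d'}c_{ij}\,\delta^{d-i}(\zeta-j)^i,\qquad|c_{ij}|\le1 .$$

Taking the second difference in $j$ and discarding constants, we find

$$\Delta_k^{-d}s=\begin{cases}\delta\eta_k\,(2\zeta^2+\chi)&\text{if }d=2,\\12\zeta^2+\chi&\text{if }d=4,\end{cases}$$

where $\chi$ is a polynomial in $\zeta$ of degree at most $d'$ with coefficients $O(\delta)$. Therefore $\Delta_k^{-d}h(s)$ equals $\delta\eta_k(4+O(\delta))$ or $24+O(\delta)$, respectively. Both are positive, contradicting (14). ∎

**Theorem 7.3** *There is an absolute constant $c\in(0,1)$ with the following property. Suppose that $K$ is not an orthant. There are $A$, $b$ and $p^0$ such that, for every deterministic method using extended steps, some convex Lipschitz $f$ makes $p^0$ strictly feasible and satisfies*

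$$F(x^k)-F^*\ge c^{\,k^2}\qquad\forall k\ge1 .$$

*If $K$ has a semidefinite block of order at least three, the same statement holds with $c^{\,k}$ in place of $c^{\,k^2}$.*

*Proof.* Use $d=2$ for the first statement and $d=4$ for the second. Place the Hankel matrix in the leading corner of a semidefinite block. For a second-order block, use the coordinates $(y,w_1,z)=(1,\sqrt2\,x(\xi),x(\xi^2))$. Let $Ax=b$ impose this structure and fix all other coordinates at those of $e$. Then (1) is the problem of minimizing (11) over the feasible part of $\mathcal X$.

Let $x^0$ consist of the moments of a centered Gaussian distribution of variance $3$. It is an interior point, and $|x^0|_0=3$. Near it, every objective (11) equals $x(\xi^d)+x(\xi^2)-1$. For $d=4$, take $s^0=e$. For $d=2$, take $s^0$ equal to $e$ with the coordinate paired with $x(\xi^2)$ doubled. The pair $p^0$ is then strictly feasible for every sequence.

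At the $k$th extended step, choose $j_{2k-2}$ by Lemma 7.2. This determines the answer, and hence $x^k$. The sets $\{|x|_{2k}\le2\}$ for the three values of $j_{2k-1}$ are disjoint, because they confine $x(\xi)$ to disjoint intervals. Choose $j_{2k-1}$ so that $|x^k|_{2k}>2$.

The infinite sequence constructed in this way defines one objective consistent with all the answers. Lemma 7.1(iii) gives $F(x^k)-F^*\ge\beta_{2k}$.

For $d=4$, we have $\beta_{2k}=\delta^{16k}$. For $d=2$, we have $\eta_l=\delta^{2l}$ and $r_l=\delta^{l(l+1)}$, so $\beta_{2k}=\delta^{8k^2+8k}\ge\delta^{16k^2}$. Take $c=\delta^{16}$. ∎

A subproblem (2) with $m$ additional linear inequalities can be solved by at most $2^m$ extended steps, one for each possible active set. Theorem 7.3 therefore remains true, with $c$ depending on $m$, for methods that solve such subproblems.

## 8 Conclusions and discussion

With exact proximal steps, the attainable global rate for (1) depends on the type of cone and needs no regularity of the solution. The orthant permits doubly exponential convergence, with polynomial dependence on the dimension. For second-order cones, the best worst-case error after $k$ steps is $\exp(-k^{2-o(1)})$. A single $3\times3$ semidefinite block restricts every deterministic method to a linear rate. The last threshold is the same as the one at which semidefinite cones cease to have second-order cone representations [6].

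The proofs of the upper bounds use only monotonicity, solvability of (3) and the existence of $p^*$. They therefore apply also to complementarity problems for maximal monotone operators, whenever a strictly feasible pair is given and the central path exists.

The results have three limitations:

1. For nonquadratic $f$, a step is itself a nonlinear equality-constrained problem, and we have not charged for solving it.
2. The hard objectives of Section 7 are nonsmooth and are accessed through an oracle. Theorem 7.3 says nothing about semidefinite programs with an explicitly given linear objective.
3. For a fixed product of second-order cones, the upper and lower bounds differ by a factor $\log L$.

We leave open whether that factor can be removed, and whether parts (a) and (b) of Theorem 5.3 can be attained with polynomial work between steps.
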